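# Offline Evaluation of Online Reinforcement Learning Algorithms from Shuffled Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm can be tested offline by replaying logged transitions to it. The standard state-based replayers begin by shuffling the log, and many datasets arrive with their order already removed. We ask what this costs. Shuffling breaks the exactness guarantee of these replayers, but the damage follows a simple rule: each step replayed from a state-action pair with at least $L$ logged samples adds $O(1/L)$ to the squared Hellinger error of the simulated history. This holds for every learning algorithm and every logging process, with no logarithmic factors and no dependence on the size of the environment. We also prove a matching lower bound, for every learning algorithm, against all evaluators that know neither the order nor the logging process. A shuffled log with $L$ samples per pair therefore supports $\Theta(L)$ steps of faithful simulation in the worst case, however many pairs it covers.

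## 1 Introduction

Before a reinforcement learning (RL) algorithm is used on patients or students, we would like to see how it learns without exposing anyone to it. Mandel et al. (2016) showed how to do this with existing data. Their queue-based evaluator (Queue) sorts the logged transitions by state and action, and answers each of the algorithm's requests with an unused transition. Queue does not need to know how the data was collected, which suits logs of human decisions.

Both Queue and its relative, per-state rejection sampling (PSRS), first put the transitions in random order. Mandel et al. noticed a side effect: after shuffling, PSRS may leave data unused even when it evaluates the policy that produced the log. They treat this as a matter of efficiency. It raises a more basic question: *how faithfully can a learning algorithm be simulated once the order of the log is gone?*

In this paper we answer that question up to constant factors. Suppose pair $i$ has at least $L_i$ logged samples. Define the *load* of a run that visits pairs $i_1,i_2,\dots$ as

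$$W=\sum_t \frac{1}{L_{i_t}}.$$

We prove that the squared Hellinger error of Queue is $O(\mathbb E\min(1,W))$, and that no evaluator working from the same information can guarantee less. We also give a termination rule that makes Queue valid on arbitrary logs. Table 1 summarizes the situation.

| Available to the evaluator | Worst-case error of the simulated history |
|---|---|
| Ordered log | None, until the data runs out |
| Unordered log and the logging process | None, until the data runs out |
| Unordered log only | $\Theta(\mathbb E\min(1,W))$, attained by Queue |

Table 1: The first two rows follow from standard arguments (Section 4). The last row is our main result.

## 2 Background and Setting

Consider a Markov decision process (MDP) with $K<\infty$ state-action pairs. Let $P_i$ be the law of the outcome $(r,s')$ at pair $i$. We make no assumption on the rewards.

Give each pair a *tape* $X_i=(X_{i,1},X_{i,2},\dots)$ of independent draws from $P_i$, with different tapes independent. A *sampler* produces the log, reading the next entry of $X_i$ whenever it visits $i$. It may be a fixed policy, a learning algorithm or a person, provided it acts only on its past observations and private randomness. The log contains the first $n_i$ entries of each tape, where the counts $n_i$ are random.

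Queue permutes these entries uniformly and independently for each pair. It serves them in the new order and terminates at an empty queue. We call an evaluator *order-blind* if it receives only the multiset of logged tuples $(s,a,r,s')$ and is not told the sampler. Queue is order-blind, and so is any model-based evaluator fitted to transition counts.

The candidate algorithm $\mathbb A$ runs for finitely many steps. Its history $H$ includes its internal randomness, which is independent of the tapes and counts. Write $P_{\mathcal E}$ for the law of $H$ in the true environment and $P_{\mathcal R}$ for its law under the evaluator. Early termination counts as an outcome that never occurs online. The thresholds $L_i$ are fixed positive integers.

We measure error by the KL divergence and by the squared Hellinger distance $d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d^2\le \mathrm{KL}$ and that total variation is at most $d$. Hence $d$ bounds the bias of every performance statistic with values in $[0,1]$.

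The main text gives proof sketches. Complete proofs are in the appendix.

## 3 Related Work

Replay was developed for bandits by Li et al. (2011). Queues were used by Joulani, György, and Szepesvári (2013) and Mandel et al. (2015), and extended to MDPs by Mandel et al. (2016). Tang et al. (2022) extend these evaluators to latent states and keep the shuffle. We know of no earlier bound on the error that it causes.

Data-dependent sample sizes have long been known to bias sample frequencies (Haldane 1945), and the effect has been studied in bandits (Nie et al. 2018). The closest quantitative results concern a single number. Shin, Ramdas, and Rinaldo (2019) bound the bias and risk of a sample mean. Madhow et al. (2023) use the tape model to bound the error of a fixed policy's plug-in value. We instead control the joint law of a whole run, in which a second adaptive agent chooses what to read.

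Our one-queue lemma combines the variational method of Shin et al., reverse martingales as used by Manole and Ramdas (2023), and the inequality of Finner (1992). The main new step is to pass to many adaptively read queues at no loss.

Our lower bound lets the sampler depend on the environment. Robins and Ritov (1997) use such dependence to limit likelihood-based inference, and Kirichenko and Grünwald (2020) allow it in minimax theory under optional stopping. A recent preprint (arXiv:2612.49703) also separates counts from ordered logs, for a different problem of estimating probabilities.

## 4 Shuffling Biases the Queues

Theorems 4.1 and 5.1 of Mandel et al. (2016) say that every tuple served by Queue or PSRS has the true conditional distribution. This is correct when the counts are independent of the tapes. In a log of episodes they generally are not.

Take an MDP with one action. The start state leads to a state $s$, which either repeats or ends the episode, each with probability $1/2$. A log of $N$ episodes has $n$ tuples at $s$, exactly $N$ of which end an episode, and $\mathbb En=2N$. The first tuple served at $s$ therefore ends the episode with probability $\mathbb E[N/n]>1/2$. For $N=1$ this probability is $\ln 2$. The queue is never empty at that point, so termination is not the cause.

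There are two easy remedies.

1. If the order is known, serve each queue in its original order. The output is then an initial segment of the run of $\mathbb A$ on the full tapes, which is a true online run.
2. If the sampler is known, redraw the order and proceed as above. The environment enters the likelihood only through the unordered log, so the conditional law of the order does not depend on it.

We now turn to the case where neither is available.

## 5 Guarantees for the Shuffled Queue

In this section the counts may depend on the tapes in any way whatever. We begin with algorithms whose demand is known in advance.

**Theorem 5.1.** *Suppose that $n_i\ge L_i$ almost surely, and that $\mathbb A$ uses each pair $i$ at most $k_i\le L_i$ times, for fixed numbers $k_i$. Then Queue satisfies*

$$\mathrm{KL}(P_{\mathcal R}\|P_{\mathcal E})\le\sum_i k_i/L_i .$$

*Proof Sketch.* A maximal inequality shows that choosing where to cut a tape is worth at most one nat, and that a random sample inherits only a fraction $k_i/L_i$ of it. We replace the tapes by their samples one at a time. See Appendix A.

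This is too weak for a learning algorithm. A learner with $T$ steps might spend them anywhere, so we would need $k_i=T$ for all $i$. With equal thresholds the bound would be $KT/L$. Our main theorem charges only for the steps actually taken, which gives $T/L$.

**Theorem 5.2.** *Suppose that $n_i\ge L_i$ almost surely.*

*(a) If $W\le 1/256$ on every history of $\mathbb A$, then Queue satisfies $\mathrm{KL}(P_{\mathcal R}\|P_{\mathcal E})\le 19\,\mathbb E_{\mathcal R}W$.*

*(b) For every algorithm $\mathbb A$, Queue satisfies*

$$d^2(P_{\mathcal R},P_{\mathcal E})\le 900\,\mathbb E_{\mathcal E}\min(1,W).$$

*Proof Sketch.* The length of one queue can carry information about the contents of another, and the learner can return to a queue many times. We read each queue in blocks of doubling size, and draw each block from its own random part of the tape. Small parts alone would cost logarithmic factors. By symmetry, however, a block may be treated as if it came from a larger part that is still unused. This gives a contracting recursion. See Appendix B.

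The proofs use only the tape structure, so they also cover PSRS under a fixed Markov sampling policy. Use one tape per state, treat the rejection loop as part of $\mathbb A$, and count every popped tuple in $W$.

## 6 Budgeted Queue Evaluator

We may not know whether the log meets the thresholds. In that case the evaluator can check them as it goes.

**Algorithm 1** Budgeted Queue Evaluator

```
Input: log, algorithm 𝔸, thresholds L_i and budget ε fixed in advance
Build one shuffled queue for each pair i, of initial length n_i
W = 0
while 𝔸 requests a pair i do
    if n_i < L_i or W + 1/L_i > ε then terminate
    Serve the next tuple of queue i to 𝔸
    W = W + 1/L_i
```

**Theorem 6.1.** *Let $\varepsilon\le1/256$. For every MDP, sampler and algorithm, the output of Algorithm 1 can be coupled with a true online run so that it is an initial segment of that run with probability at least $1-\sqrt{10\varepsilon}$.*

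*Proof.* Stop $\mathbb A$ just before its load would exceed $\varepsilon$. Run Queue with the counts $\max(n_i,L_i)$, using the same shuffles as Algorithm 1 wherever $n_i\ge L_i$. Algorithm 1 outputs an initial segment of this run. By Theorem 5.2(a) and Pinsker's inequality, this run is within total variation $\sqrt{19\varepsilon/2}$ of the stopped online run. Take a maximal coupling. □

Up to the stated failure probability, this is the guarantee of an ordered log. As with an ordered log, averaging only over runs that survive can introduce a separate bias.

## 7 Limits of Order-Blind Evaluation

One might hope that a better evaluator could correct for the shuffle. We show that none can, even in very simple environments.

In a *corridor*, every episode passes once through a fixed sequence of states. Each state has some *active* actions, with rewards $\pm1$ of unknown means $\mu_i$, and an idle action with reward $0$. Candidate algorithms use only active actions, and in this section $K$ counts the active pairs. An *instance* consists of the means and a sampler with $n_i\ge L_i$ for all active pairs.

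**Theorem 7.1.** *There is an absolute constant $c>0$ with the following property. For every corridor, all thresholds, every algorithm and every order-blind evaluator, some instance has*

$$d^2(P_{\mathcal R},P_{\mathcal E})\ge c\,\mathbb E_{\mathcal E}\min(1,W).$$

*Proof Sketch.* We construct two priors on instances under which the unordered log has exactly the same law, while each $\mu_i$ differs in expectation by order $1/\sqrt{L_i}$. Any algorithm accumulates evidence between the priors in proportion to its load. See Appendix C.

With equal thresholds, a run of $T$ steps has $W=T/L$. The optimal error is thus $\Theta(\min(1,T/L))$ for every algorithm. In contrast, an ordered log simulates a round-robin algorithm exactly for $KL$ steps.

The obstruction also affects numerical performance estimates.

**Theorem 7.2.** *Let $L_i=L$, and let $\mathbb A$ follow a fixed plan that tries each active pair $k\le L$ times, so that $W=Kk/L$.*

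*(a) There is a statistic $\varphi(H)$ with $|\varphi|\le\sqrt e$ such that every order-blind estimator of $\mathbb E_{\mathcal E}\varphi$ has absolute bias at least $\sqrt W/21-W$ on some instance.*

*(b) Every order-blind estimator of the probability that the cumulative reward is positive has absolute bias at least $1/2-882/W$ on some instance.*

*Proof Sketch.* We compare each statistic under the same two priors. See Appendix C.

Part (a) matches the $O(\sqrt W)$ bias given by Section 5. For (b), take $k\ll L\ll Kk$. An ordered log then supplies $\lfloor L/k\rfloor$ independent exact runs, so the probability can be estimated accurately. After shuffling, no estimator does appreciably better in the worst case than always answering $1/2$.

## 8 Conclusion

The cost of forgetting the order of a log is governed by the load $\sum_t1/L_{i_t}$. The queue-based evaluator is not exact, but it is optimal up to constants among order-blind evaluators. A testbed built from data with an unknown sampler should therefore publish the order within each queue. If that is impossible, runs should be limited by their load.

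Two questions remain. Our thresholds are fixed before the counts are seen, and we have not shown that the observed $n_i$ can replace them. Also, our lower bounds use samplers that adapt across episodes. The upper bounds cover fixed sampling policies as well, but need not be tight for them.

## Appendix

### A Sampling from One Queue

We use the Donsker–Varadhan (DV) formula

$$\mathrm{KL}(Q\|P)=\sup_f\{\mathbb E_Qf-\log\mathbb E_Pe^f\},$$

where bounded $f$ suffice. We also use the following consequence of Cauchy–Schwarz:

$$(\mathbb E_Pg-\mathbb E_Qg)^2\le 2\,d^2(P,Q)\,(\mathbb E_Pg^2+\mathbb E_Qg^2).\tag{1}$$

A sequence of outcomes of pair $i$ has the *reference law* under which its entries are i.i.d. from $P_i$. A collection of sequences has the product reference law. Let $D(V\mid C)$ be the expected KL divergence of the conditional law of $V$ given $C$ from its reference law. Which sequences make up $V$ may be determined by $C$. The chain rule and convexity give

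$$D(V,V'\mid C)=D(V\mid C)+D(V'\mid V,C),\qquad D(V\mid C)\le D(V\mid C,C').\tag{2}$$

**Lemma 1.** *Let $V$ be an infinite random sequence of outcomes of one pair, let $k\le R$, and let $n\ge R$ be a random integer. Given $(V,n,C)$, let $Y$ be a uniform ordered sample of size $k$, without replacement, from $V_1,\dots,V_n$. Then*

$$D(Y\mid C)\le \frac kR\,\bigl(1+D(V\mid C)\bigr).$$

*The same inequality holds conditionally on each value of $C$.*

*Proof.* Condition on $C$, and round $R$ up to an integer. Let $f$ be bounded with $\mathbb E_{\rm ref}e^{f(Y)}=1$, and put $\lambda=R/k$. Let $U_m(V)$ be the average of $f$ over all ordered $k$-tuples of distinct positions among the first $m$.

Finner's inequality concerns nonnegative functions $F_a$ of subsets of a family of independent variables. It states that $\mathbb E\prod_aF_a^{w_a}\le\prod_a(\mathbb EF_a)^{w_a}$ whenever, for each variable, the weights $w_a\ge0$ of the subsets containing it sum to 1. Give all tuples in $\{1,\dots,R\}$ equal weights with total $\lambda$. Each position then has weight 1, so $\mathbb E_{\rm ref}e^{\lambda U_R}\le1$.

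Under the reference law, $(U_m)_{m\ge R}$ is a reverse martingale. Doob's $L^p$ inequality, applied to $e^{\lambda U_m/p}$, gives

$$\mathbb E_{\rm ref}\sup_{m\ge R}e^{\lambda U_m}\le\Bigl(\frac p{p-1}\Bigr)^p.$$

The right side tends to $e$ as $p\to\infty$. By DV,

$$\lambda\,\mathbb Ef(Y)=\lambda\,\mathbb EU_n\le\mathbb E\sup_{m\ge R}\lambda U_m\le 1+D(V).$$

Take the supremum over $f$. □

*Proof of Theorem 5.1.* Let $Y_i$ be the first $k_i$ entries of shuffled queue $i$. Put $\Psi_i=D(Y_1,\dots,Y_i,X_{i+1},\dots,X_K)$, so that $\Psi_0=0$. With $C=(Y_{<i},X_{>i})$, Lemma 1 gives

$$\Psi_i=D(C)+D(Y_i\mid C)\le D(C)+D(X_i\mid C)+\frac{k_i}{L_i}=\Psi_{i-1}+\frac{k_i}{L_i}.$$

The history is a function of the $Y_i$ and independent randomness, so data processing completes the proof. □

### B Adaptive Algorithms

We first prove Theorem 5.2(a). By conditioning on the internal randomness, we may assume that $\mathbb A$ is deterministic. Put $w=\mathbb E_{\mathcal R}W$. Pair $i$ is used at most $L_i/256$ times, so no queue runs out, and we may ignore pairs with $L_i<256$.

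**Blocks.** Cut each shuffled queue into consecutive blocks of sizes $1,2,4,\dots$. We *open* a whole block when $\mathbb A$ first needs an entry of it. The opened blocks of a pair contain at most twice as many entries as $\mathbb A$ uses there.

Define $m_i\ge0$ by $2^{m_i+8}\le L_i<2^{m_i+9}$. The block of size $b$ is opened at the $b$-th request, so $b\le2^{m_i}$. Say that the block of size $2^{m_i-\ell}$ has *level* $\ell$. The blocks of a pair are opened in decreasing order of level.

Let $Y_t$ be the block opened in round $t$, and let $G_t=(Y_1,\dots,Y_t)$. The pair $i_t$ and the level of round $t$ are determined by $G_{t-1}$. The number of rounds is bounded, and rounds after $\mathbb A$ stops are empty. By data processing,

$$\mathrm{KL}(P_{\mathcal R}\|P_{\mathcal E})\le\sum_tD(Y_t\mid G_{t-1}).\tag{3}$$

**Pools.** Given the tapes and counts, generate the blocks independently for each pair, as follows.

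1. Independently give each position of tape $i$ the color $\ell\in\{0,\dots,m_i\}$ with probability $p_\ell=\frac14(\frac34)^\ell$, leaving it uncolored otherwise.
2. Condition the coloring on the event $E_i$ that each color $\ell$ occurs at least $p_\ell L_i/2$ times among the first $n_i$ positions.
3. Draw the level-$\ell$ block uniformly without replacement from the positions of color $\ell$ among the first $n_i$.

The last step is possible because

$$\frac{2^{m_i-\ell}}{p_\ell L_i/2}\le\frac1{32}\Bigl(\frac23\Bigr)^\ell.\tag{4}$$

The construction selects distinct positions and is invariant under permutations of the first $n_i$ positions. It therefore reproduces the uniform shuffle exactly.

Let the *pool* $V_{i,\ell}$ be the infinite subsequence of $X_i$ with color $\ell$. Let $V_i$ be the collection of all pools of pair $i$.

**Lemma 2.** *If $C$ is a function of the tapes, colorings and blocks of pairs other than $i$, then $D(V_i\mid C)\le D(X_i\mid C)+1/L_i$. This also holds conditionally on each value of $C$.*

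*Proof.* Write $m=m_i$. Before conditioning, each color occurs in expectation at least $64(3/2)^m\ge64+32m$ times among the first $L_i$ positions. By the Chernoff bound, $E_i$ fails with probability at most

$$(m+1)e^{-8-4m}\le2^{-m-10}\le \frac1{2L_i}.$$

Hence $\Pr(E_i)\ge e^{-1/L_i}$ for every value of $n_i$.

Let $f$ be bounded with $\mathbb E_{\rm ref}e^{f(V_i)}=1$. Let $e^{g(x)}$ be the mean of $e^f$ over the unconditioned coloring of a tape $x$. That coloring splits an i.i.d. tape into independent i.i.d. pools, so $\mathbb E_{\rm ref}e^{g(X_i)}=1$. By Jensen's inequality and the bound on $\Pr(E_i)$,

$$\mathbb E[f(V_i)\mid\text{tapes, counts},C]\le g(X_i)+1/L_i.$$

Apply DV to $g$ conditionally on $C$, and take the supremum over $f$. □

**Side information.** A *schedule* specifies a collection $Z_t$ for each round. It contains the whole tapes of all pairs outside $\{i_1,\dots,i_t\}$, together with some pools of the pairs in that set. The choice of pools is determined by $G_{t-1}$, and a pool once omitted never returns. Thus $Z_0$ consists of all tapes.

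Let $O_t$ be the pools *discarded* in round $t$. These are the pools that lie in $Z_{t-1}$, or in $V_{i_t}$ if $i_t$ is new, and do not lie in $Z_t$. Put

$$S(Z)=\sum_tD(Y_t\mid G_{t-1},Z_t).$$

By (2), enlarging a schedule cannot decrease $S$.

**Lemma 3.** *Every schedule satisfies $\sum_tD(O_t\mid G_{t-1},Z_t)\le S(Z)+w$.*

*Proof.* Assume $S(Z)<\infty$. Let $\Psi_t=D(G_t,Z_t)$, where the reference law generates each block afresh and makes the members of $Z_t$ independent i.i.d. sequences. Then $\Psi_0=0$.

If $i_t$ is new, replace its tape in $Z_{t-1}$ by its pools. Everything else in $(G_{t-1},Z_{t-1})$ comes from other pairs. By Lemma 2 and the chain rule, the replacement raises $\Psi_{t-1}$ by at most

$$\sigma_t=\mathbb E\bigl[\mathbf 1\{i_t\text{ is new}\}/L_{i_t}\bigr].$$

The resulting collection is $(Z_t,O_t)$, so

$$D(G_{t-1},Z_t)+D(O_t\mid G_{t-1},Z_t)\le\Psi_{t-1}+\sigma_t.\tag{5}$$

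Also $\Psi_t=D(G_{t-1},Z_t)+D(Y_t\mid G_{t-1},Z_t)$. Sum over $t$, using $\Psi_t\ge0$ and $\sum_t\sigma_t\le w$. □

Let $Z^j$ be the schedule that keeps $V_{i,\ell}$ exactly when $\ell<j$ and the level-$\ell$ block of $i$ has not been opened in this or an earlier round. Put $S_j=S(Z^j)$.

**Lemma 4.** *For all $j\ge0$,* $\;S_j\le16w(\tfrac43)^j+\tfrac3{32}(S_{j+1}+w)$.

*Proof.* Consider a round that opens a block of pair $i$, with level $\ell$ and size $b$. Put $j'=\min(j,\ell)$. We claim that, given $(G_{t-1},Z^j_t)$, this block has the same law as a fresh uniform sample from the positions of color $j'$ among the first $n_i$.

For $\ell\le j$ this is its definition. For $\ell>j$, condition on the tapes, the counts, all randomness of other pairs, the positions of each color below $j$ on tape $i$, and the positions of the earlier blocks of $i$. These determine $(G_{t-1},Z^j_t)$. The earlier blocks have colors above $\ell$, so colors $j$ and $\ell$ occur only on the remaining positions. On the remaining positions among the first $n_i$, the conditional law of the coloring is permutation invariant. A sample from either color is therefore a uniform ordered $b$-tuple of these positions. This proves the claim.

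Apply Lemma 1 with $R=p_{j'}L_i/2$. Use $p_{j'}\ge p_j$ for its first term, and $p_{j'}\ge p_\ell$ together with (4) for its second. The sum of $b/L_i$ over opened blocks has expectation at most $2w$, so

$$S_j\le\frac{4w}{p_j}+\sum_{\ell\ge0}\frac1{32}\Bigl(\frac23\Bigr)^\ell\Delta_\ell.\tag{6}$$

Here $\Delta_\ell$ is the expected sum, over rounds of level $\ell$, of the divergence of $V_{i_t,j'}$ given $(G_{t-1},Z_t^j)$. It remains to show that $\Delta_\ell\le S_{j+1}+w$.

If $\ell<j$, then $Z^j$ discards $V_{i_t,\ell}$ in each such round. Lemma 3 gives $\Delta_\ell\le S_j+w\le S_{j+1}+w$.

If $\ell\ge j$, enlarge $Z^j$ to a schedule $Z'$. For each visited pair with $m_i\ge\ell$, it also keeps $V_{i,j}$, and discards it in the round that opens the level-$\ell$ block. That block opens no later than the level-$j$ block, so $Z^j\subseteq Z'\subseteq Z^{j+1}$. By (2) and Lemma 3,

$$\Delta_\ell\le S(Z')+w\le S_{j+1}+w.$$

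Substituting into (6) proves the lemma. □

*Proof of Theorem 5.2(a).* For $j>\max_im_i$ the schedule $Z^j$ does not depend on $j$, and each block is drawn from a pool discarded in the same round. Lemma 1 and (5) then give

$$D(Y_t\mid G_{t-1},Z_t^j)\le1+\Psi_{t-1}+\sigma_t.$$

By induction on $t$ all these terms are finite. Hence the nondecreasing sequence $(S_j)$ is bounded. Iterating Lemma 4 gives

$$S_0\le\frac{16w}{1-1/8}+\frac{3w}{29}\le19w.$$

By (2) and (3), $\mathrm{KL}(P_{\mathcal R}\|P_{\mathcal E})\le S_0$. □

*Proof of Theorem 5.2(b).* Stop $\mathbb A$ just before its load would exceed $1/256$, and let $F$ be the event that this happens. Let $W'$ be the stopped load, and let $\eta$ be the KL divergence between the stopped histories. Since $e^x\le1+(e-1)x$ on $[0,1]$, DV gives

$$256\,\mathbb E_{\mathcal R}W'\le\eta+256(e-1)\,\mathbb E_{\mathcal E}W'.$$

Together with $\eta\le19\,\mathbb E_{\mathcal R}W'$, this yields $\eta\le36\,\mathbb E_{\mathcal E}W'$.

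Outside $F$ the stopped and full histories coincide, so

$$d^2(P_{\mathcal R},P_{\mathcal E})\le\eta+P_{\mathcal R}(F)+P_{\mathcal E}(F).$$

By data processing, $(\sqrt{P_{\mathcal R}(F)}-\sqrt{P_{\mathcal E}(F)})^2\le\eta$, so $P_{\mathcal R}(F)\le2P_{\mathcal E}(F)+2\eta$. By Markov's inequality, $P_{\mathcal E}(F)\le256\,\mathbb E_{\mathcal E}\min(1,W)$. Therefore

$$d^2\le3\eta+3P_{\mathcal E}(F)\le876\,\mathbb E_{\mathcal E}\min(1,W).\qquad\square$$

### C Lower Bounds

A *two-stage rule* observes $L$ independent signs of mean $\mu$, and then either stops or observes $L$ more.

**Lemma 5.** *For every $L\ge1$ there are two priors, denoted $+$ and $-$, on pairs consisting of a mean $\mu$ and a randomized two-stage rule, such that:*

1. *the unordered observations have the same law under both priors;*
2. *$\xi=\mu\sqrt L$ satisfies $\mathbb E^\pm\xi=\pm\beta_L$, where $\beta_L\ge\beta:=1/21$;*
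3. *$\mathbb E^\pm\xi^2\le1$ and $\mathbb E^\pm e^{\xi^2/2}\le2$.*

*Proof.* We start from a base prior, the Gaussian mixture representation of the Curie–Weiss model. Let $\theta$ have density proportional to $(\cosh\theta)^{2L}e^{-2L\theta^2}$, and put $\mu=\tanh\theta$. Let $x$ and $y$ be the sums of the two batches of $L$ signs. The joint density of $\theta$ and the signs is proportional to $\exp(-2L\theta^2+\theta(x+y))$. So, given $(x,y)$, the variable $2L\theta$ is normal with mean $(x+y)/2$ and variance $L$.

Define

$$u=\operatorname{sign}(2L\theta-x),\qquad u'=\operatorname{sign}(2L\theta-y),\qquad \bar u=\mathbb E[u\mid\theta]=\mathbb E[u'\mid\theta,x].$$

Put $v=(y-x)/(2\sqrt L)$ and $\psi(v)=2\Phi(v)-1$, where $\Phi$ is the standard normal distribution function. Then $\mathbb E[u\mid x,y]=\psi(v)=-\mathbb E[u'\mid x,y]$. Since $\psi$ is odd and $(x,y)$ is exchangeable,

$$\mathbb E[u\mid x+y]=0,\qquad \mathbb E[u+\bar u\mid x]=\mathbb E[u+u'\mid x]=0.\tag{7}$$

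In particular $\mathbb E\bar u=0$.

Under prior $\pm$, multiply the density of $\theta$ by $1\pm\bar u/3$. The rule attached to $\theta$ observes $x$ and continues with probability

$$\frac{1\mp u}{3\pm\bar u}\in[0,1].$$

Relative to the base law, continuing has weight $(1\mp u)/3$ and stopping has weight $(2\pm(u+\bar u))/3$. The unordered data is determined by $x+y$ in the first case and by $x$ in the second. By (7), the weights have conditional means $1/3$ and $2/3$ given these sums, under either prior. This proves 1.

The base density is proportional to $e^{-L\theta^2}$ times a nonincreasing function of $|\theta|$. So under the base prior, $|\xi|\le\sqrt L|\theta|$ is stochastically dominated by $|N(0,\frac12)|$. This gives $\mathbb E\xi^2\le\frac12$ and $\mathbb Ee^{\xi^2/2}\le\sqrt2$. The reweighting is at most $4/3$, which proves 3.

For 2, use $\mathbb E\mu=0$, the identity $\mathbb E[y\mid\theta,x]=L\mu$, and exchangeability:

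$$\mathbb E^\pm\xi=\pm\frac{\mathbb E[uy]}{3\sqrt L}=\pm\frac13\,\mathbb E[v\psi(v)].$$

Given $\theta$, the variable $\sqrt Lv$ is a sum of $L$ independent centered variables in $\{-1,0,1\}$, each with variance $q=(1-\mu^2)/2\le\frac12$. Hence $\mathbb E[v^2\mid\theta]=q$ and $\mathbb E[v^4\mid\theta]\le3q/2$. We also have $v\psi(v)\ge\sqrt{2/\pi}\,(v^2-v^4/6)$ and $\mathbb Eq\ge1/4$. Thus $\beta_L\ge\sqrt{2/\pi}/16>1/21$. □

**From rules to samplers.** Apply Lemma 5 independently to all active pairs of a corridor, using the same sign throughout. At each state, the sampler carries out the rules of that state's active actions one after another, over successive episodes, and then idles. It runs for a fixed, sufficiently large number of episodes. The unordered log is determined by the unordered observations of the active pairs. It therefore has the same law under both priors, and so does the output of any order-blind evaluator.

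*Proof of Theorem 7.1.* Use the construction with batch sizes $L_i'=\kappa L_i$, where $\kappa=10^5$. Put $\xi_i=\mu_i\sqrt{L_i'}$. Truncate the history as soon as its load reaches 1, which can only decrease $d$.

Let $k_i$ be the number of uses of pair $i$ in the truncated online history $H$, and put $\alpha_i=k_i/L_i'$. Then

$$\min(1,W)/\kappa\le\sum_i\alpha_i\le s:=2/\kappa.\tag{8}$$

Let $P^\pm$ be the law of $H$ averaged over prior $\pm$, and let $w^\pm=\mathbb E^\pm\sum_i\alpha_i$.

Work under prior $+$. Put $\Gamma=\mathbb E\sum_i\alpha_i\xi_i^2$. Let $J_i$ be the KL divergence of the posterior of $\xi_i$ given $H$ from its prior. The $\xi_i$ are independent, so their mutual information with $H$ satisfies

$$\sum_i\mathbb EJ_i\le I(\xi;H)\le\Gamma.$$

The last inequality compares $H$ with a run in which all means are zero. A sign of mean $\mu$ has divergence at most $\mu^2$ from a fair sign.

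By DV and Lemma 5, $\mathbb E[\xi_i^2\mid H]\le2J_i+2\ln2$. Hence $\Gamma\le2s\Gamma+(2\ln2)w^+$, and so $\Gamma\le3w^+$.

Applying (1) to the posterior and the prior gives

$$\bigl(\mathbb E[\xi_i\mid H]-\mathbb E\xi_i\bigr)^2\le2J_i\bigl(\mathbb E[\xi_i^2\mid H]+1\bigr).$$

By Cauchy–Schwarz,

$$\mathbb E\sum_i\alpha_i\bigl|\mathbb E[\xi_i\mid H]-\mathbb E\xi_i\bigr|\le\sqrt{2s\Gamma(\Gamma+w^+)}\le5\sqrt s\,w^+\le\frac\beta2w^+.\tag{9}$$

Now let $g=\sum_tr_t/\sqrt{L'_{i_t}}$, summed over the steps of $H$. Given the means, $g-\sum_i\alpha_i\xi_i$ is a stopped martingale. It has mean zero and overall second moment at most $w^+$. By (8) and (9),

$$\mathbb E^+g\ge\beta w^+/2,\qquad\mathbb E^+g^2\le2w^++2s\Gamma\le4w^+.$$

The same argument gives $\mathbb E^-g\le-\beta w^-/2$ and $\mathbb E^-g^2\le4w^-$. By (1),

$$d^2(P^+,P^-)\ge\frac{\beta^2}{32}(w^++w^-).$$

The evaluator's output has the same law under both priors. The triangle inequality for $d$ and the joint convexity of $d^2$ therefore give

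$$d^2(P^+,P^-)\le2\,\mathbb E^+d^2(P_{\mathcal R},P_{\mathcal E})+2\,\mathbb E^-d^2(P_{\mathcal R},P_{\mathcal E}).$$

By (8), the claimed inequality holds on average over the two priors with $c=\beta^2/(64\kappa)$. Hence it holds for some instance. □

*Proof of Theorem 7.2.* Use batch size $L$, and put $T=Kk$. An order-blind estimator has the same mean under both priors. Its worst absolute bias is therefore at least half the difference between the two prior means of its target.

(a) Take the Riesz product

$$\varphi=\operatorname{Im}\prod_{t\le T}\bigl(1+\sqrt{-1}\,r_t/\sqrt T\bigr),$$

so that $|\varphi|\le(1+1/T)^{T/2}\le\sqrt e$. Given the means, $\mathbb E_{\mathcal E}\varphi=\operatorname{Im}\prod_t(1+z_t)$, where $z_t=\sqrt{-1}\,\mu_{i_t}/\sqrt T$. All partial products have modulus at most $\sqrt e$. Telescoping twice gives

$$\Bigl|\prod_t(1+z_t)-1-\sum_tz_t\Bigr|\le\frac{\sqrt e}2\Bigl(\sum_t|z_t|\Bigr)^2\le\sum_t\mu_{i_t}^2.$$

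By Lemma 5, $\pm\mathbb E^\pm\varphi\ge\beta\sqrt W-W$.

(b) Under prior $\pm$, the cumulative reward has mean $\pm\beta_LT/\sqrt L$ and variance at most $T+Kk^2/L\le2T$. By Chebyshev's inequality, it is zero or has the wrong sign with probability at most $2/(\beta^2W)=882/W$. The prior means of the target thus differ by at least $1-1764/W$. □
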